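# A Short Proof of Consistency in Ranking for Model-Free Feature Screening

Claude

*Autonomous unpublished manuscript*

Zhu, Li, Li, and Zhu (2011) introduced a model-free screening procedure for ultrahigh-dimensional data. Their main theorem states that, outside an event of exponentially small probability, the procedure ranks every active predictor above every inactive one. In this article we deduce that theorem from the elementary tail bound for a sample mean. The screening statistic is a rescaled average of $n$ squares, and each quantity being squared becomes an ordinary sample mean once a single response is held fixed. No theory of U-statistics, truncation, or empirical process bound is needed. The proof also covers predictors with exponential tails, for which the original argument breaks down.

KEY WORDS: Bernstein's inequality; Feature ranking; Linearity condition; Ultrahigh-dimensional regression.

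## 1. INTRODUCTION

When the number of predictors $p$ is far larger than the sample size $n$, it is common to rank the predictors by a marginal utility and discard most of them. Fan and Lv (2008) justified this practice for linear models, and Fan and Song (2010) did so for generalized linear models. Zhu, Li, Li, and Zhu (2011), hereafter ZLLZ, proposed *sure independent ranking and screening* (SIRS), which needs no working model. Their main result, Theorem 2 of that article, establishes *consistency in ranking* when $\log p=o(n)$.

The proof of ZLLZ treats the estimated utility as a U-statistic of degree three. It writes this statistic as an average of block means over $n!$ permutations, as in Hoeffding (1963), applies Jensen's inequality, and then expands the moment generating function of the kernel. The kernel contains products of two predictor values, so this function can be infinite under the stated moment condition.

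The closest later work assumes more, namely exponential moments of the squared predictors or of the kernel itself. Li, Li, Xia, and Xu (2019) treated SIRS among other utilities by generalizing Berk's inequality for U-statistics. Li, Zhong, and Zhu (2012) combined the permutation argument with truncation to study distance correlation. Zhou, Liu, Hao, and Zhu (2018) studied a conditional version of SIRS.

In this article we leave the squares in the statistic unexpanded, so that no kernel appears. The deviation bound then follows from $n+1$ uses of Bernstein's inequality for a scalar mean, whose short proof we include. The population part of the theorem reduces to one linear identity, in place of the eigenvalue estimates (A.2)–(A.4) of ZLLZ. The tools are not ours. Conditioning followed by a union bound is a standard device, and the identity is the inverse regression argument of Li (1991), on which ZLLZ also rely. Our contribution is to show that these tools suffice, which we have not seen noted for this theorem.

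Section 2 states the results. Section 3 gives three examples that clarify the hypotheses and are not used in the proofs. The Appendix contains the complete proofs.

## 2. A DIRECT APPROACH TO CONSISTENCY IN RANKING

### 2.1 The Model Framework

Let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ have $E(X_k)=0$ and $\operatorname{var}(X_k)=1$ for all $k$. The response $Y$ may be continuous or discrete. It may also be a vector, in which case $Y<y$ is read coordinatewise. The indices are divided into a nonempty active set $\mathcal A$ and a nonempty inactive set $\mathcal I$, and these letters used as subscripts denote subvectors and submatrices. The model of ZLLZ is

$$P(Y<y\mid \mathbf x)=F_0(y\mid \boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A}),\tag{2.1}$$

where $F_0$ is unknown and $\boldsymbol\beta$ is a constant matrix with $K\ge1$ columns. The utility $\omega_k$ of $X_k$ is defined by

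$$\boldsymbol\Omega(y)=E\{\mathbf x\mathbf 1(Y<y)\},\qquad \omega_k=E\{\Omega_k^2(Y)\}.$$

Since $\Omega_k(y)=E[X_k\{\mathbf 1(Y<y)-1/2\}]$ and $E|X_k|\le1$, we have

$$|\Omega_k(y)|\le 1/2,\qquad 0\le\omega_k\le1/4.\tag{2.2}$$

We write $\delta=\min_{k\in\mathcal A}\omega_k-\max_{k\in\mathcal I}\omega_k$.

### 2.2 The Screening Statistic

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$, with $n\ge3$. SIRS ranks the predictors by

$$\widehat\omega_k=\frac1{n(n-1)(n-2)}\sum_{j=1}^n\Big\{\sum_{i=1}^nX_{ik}\mathbf 1(Y_i<Y_j)\Big\}^2.$$

The term with $i=j$ is zero. Hence

$$\widehat\omega_k=\frac{n-1}{n-2}\cdot\frac1n\sum_{j=1}^nA_{jk}^2,\qquad A_{jk}=\frac1{n-1}\sum_{i\ne j}X_{ik}\mathbf 1(Y_i<Y_j).\tag{2.3}$$

The proof rests on the following observation: *given $Y_j$, the variable $A_{jk}$ is the mean of $n-1$ independent terms, each with expectation $\Omega_k(Y_j)$, and the $i$th term is at most $|X_{ik}|$ in absolute value.*

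### 2.3 Theoretical Properties

Let $\boldsymbol\Sigma=\operatorname{cov}(\mathbf x)$, let $\lambda_{\max}$ and $\lambda_{\min}$ denote extreme eigenvalues, and put

$$\rho=\frac{\lambda_{\max}(\boldsymbol\Sigma_{\mathcal{AI}}\boldsymbol\Sigma_{\mathcal{IA}})}{\lambda_{\min}^2(\boldsymbol\Sigma_{\mathcal{AA}})},\qquad \lambda=\lambda_{\max}\big[E\{\boldsymbol\Omega_{\mathcal A}(Y)\boldsymbol\Omega_{\mathcal A}^{\mathrm T}(Y)\}\big].$$

We use the three conditions of ZLLZ. The first presupposes that $\boldsymbol\Sigma_{\mathcal{AA}}$ is invertible and $\lambda>0$.

**(C1)** $\gamma:=\min_{k\in\mathcal A}\omega_k/\lambda-K^2\rho>0$.

**(C2)** $E(\mathbf x\mid\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})=\operatorname{cov}(\mathbf x,\mathbf x_{\mathcal A}^{\mathrm T})\boldsymbol\beta\{\operatorname{cov}(\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})\}^{-1}\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A}$.

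**(C3)** There are constants $t_0>0$ and $M<\infty$ with $E\exp(t_0|X_k|)\le M$ for all $k$.

ZLLZ require (C1) uniformly in $p$, whereas we need it only at the $p$ under consideration. They print (C3) without the absolute value, but their proof uses both tails of $X_k$, with a bound free of $p$. The two-sided reading is necessary: Example 1 shows that the theorem is false if only the right tail is controlled.

**Theorem 1.** Under (2.1), (C1), and (C2), we have $\max_{k\in\mathcal I}\omega_k\le\rho\lambda$, and hence $\delta\ge\gamma\lambda>0$.

**Theorem 2 (Consistency in ranking).** Assume (C3). For every $\varepsilon>0$ there is $s_\varepsilon\in(0,2/\varepsilon)$, depending only on $\varepsilon$, $t_0$, and $M$, such that for all $n\ge3$ and all $p$,

$$P\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge\varepsilon\Big)\le2p\exp\{n\log(1-\varepsilon s_\varepsilon/2)/3\}.\tag{2.4}$$

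If (2.1), (C1), and (C2) also hold, then $\delta>0$, $s_{\delta/2}\in(0,4/\delta)$, and

$$P\Big(\max_{k\in\mathcal I}\widehat\omega_k<\min_{k\in\mathcal A}\widehat\omega_k\Big)\ge1-2p\exp\{n\log(1-\delta s_{\delta/2}/4)/3\}.\tag{2.5}$$

This is Theorem 2 of ZLLZ, with $2p$ in place of their $4p$ in (2.5). Their assumption that $p=o\{\exp(an)\}$ for every $a>0$ serves only to make the error bounds tend to zero for fixed $\varepsilon$ and $\delta$.

We make three remarks. First, the proof remains valid if the factor $K^2$ is deleted from (C1).

Second, the proof gives an explicit bound. Taking $\eta=\delta/24$ in (A.3) below shows that, for $n\ge4/\delta$, the ranking fails with probability at most

$$2p(n+1)\exp\{-c(n-1)\delta^2/576\},$$

where $c>0$ depends only on $t_0$ and $M$. The ranking is therefore consistent whenever $\log(np)=o(n\delta^2)$, even if $\delta\to0$.

Third, each active $\omega_k$ is a diagonal entry of the matrix that defines $\lambda$, so $\gamma\lambda\le\delta\le\lambda$. Under the uniform version of (C1), the gap $\delta$ thus stays away from zero exactly when $\lambda$ does. This is the case, for instance, when the law of $(\mathbf x_{\mathcal A},Y)$ does not change with $p$.

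Two variants of $\widehat\omega_k$ also occur in ZLLZ. Their appendix identifies it with

$$U_k=\frac1{n(n-1)(n-2)}\sum_{i,l,j\text{ distinct}}X_{ik}X_{lk}\mathbf 1(Y_i<Y_j)\mathbf 1(Y_l<Y_j),$$

which omits the terms with $i=l$. Their text also standardizes the predictors within the sample, although their proof treats the observations as independent. Let $\widehat\omega_k^*$ be $\widehat\omega_k$ computed from $X_{ik}^*=(X_{ik}-\bar X_k)/\widehat\sigma_k$. Here $\bar X_k$ is the sample mean, $\widehat\sigma_k^2=n^{-1}\sum_i(X_{ik}-\bar X_k)^2$, and $0/0=0$. The same proof handles both variants.

**Corollary 1.** (a) Theorem 2 holds with $U_k$ in place of $\widehat\omega_k$. (b) It holds with $\widehat\omega_k^*$ in place of $\widehat\omega_k$ if, in addition, $E\exp(t_0X_k^2)\le M$ for all $k$.

Example 3 shows that the added condition in (b) cannot be dropped.

## 3. EXAMPLES

### 3.1 General Setup

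Take $p=2$ and $Y=\mathbf 1(X_1\ge0)$, with $X_2$ standard normal and independent of $X_1$. Put $W_i=\max(-X_{i1},0)$, $\mu=E(W_1)>0$, and $\theta=E(Y)>0$. Then

$$X_{i1}\mathbf 1(Y_i<Y_j)=-W_iY_j,\qquad \omega_1=\theta\mu^2>0.$$

Model (2.1) and Conditions (C1) and (C2) hold with $\mathcal A=\{1\}$, $K=1$, $\rho=0$, and $\gamma=1$.

### 3.2 The Moment Condition

**Example 1.** Let $X_1$ be the standardized version of $-T$, where $P(T>t)=t^{-3}$ for $t\ge1$. As $X_1$ is bounded above, $E\exp(tX_k)<\infty$ for all $t>0$ and $k=1,2$. The event $W_1\ge n^2$ has probability of order $n^{-6}$. Independently of it, and with probability tending to one, $\sum_{j\ge2}Y_j\ge n\theta/2$ and $\sum_{l\ge2}W_l\ge n\mu/2$. When all three events occur,

$$\widehat\omega_1\ge U_1\ge 2n^{-3}W_1\sum_{l\ge2}W_l\sum_{j\ge2}Y_j\ge n\theta\mu/2.$$

So under a one-sided moment condition, (2.4) fails for both statistics, whatever the constant $s_\varepsilon$.

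**Example 2.** Let $X_1$ have the Laplace distribution with variance one, so that (C3) holds. The symmetric kernel of $U_1$ is

$$h=(W_1W_2Y_3+W_1W_3Y_2+W_2W_3Y_1)/3.$$

For every $s>0$ we have $E\exp(sh)\ge\theta E\exp(sW_1W_2/3)=\infty$, because the integral over $W_1$ diverges when $sW_2/3\ge\sqrt2$. The bound (A.6) of ZLLZ is thus infinite in this example, while Theorem 2 and Corollary 1(a) apply.

### 3.3 Standardization Within the Sample

**Example 3.** Keep the Laplace predictor. The event that $W_1\ge n^{2/3}$ and $\sum_{i\ge2}|X_{i1}|\le2n$ has probability $\{1/2-o(1)\}\exp(-\sqrt2\,n^{2/3})$. On this event, for large $n$,

$$\sum_i|X_{i1}-\bar X_1|\le2W_1+4n,\qquad n^{1/2}\widehat\sigma_1\ge|X_{11}-\bar X_1|\ge W_1/2.$$

Hence $n^{-1}\sum_i|X_{i1}^*|\le4n^{-1/2}+8n^{-1/6}$, and so $\widehat\omega_1^*=O(n^{-1/3})$. Therefore (2.4) with $\varepsilon=\omega_1/2$ fails for $\widehat\omega_1^*$ under (C3) alone.

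## APPENDIX: PROOFS

### Proof of Theorem 1

Conditioning first on $\mathbf x$ and then on $\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A}$, we obtain from (2.1) and (C2) that

$$\boldsymbol\Omega(y)=E\{E(\mathbf x\mid\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})F_0(y\mid\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})\}=\operatorname{cov}(\mathbf x,\mathbf x_{\mathcal A}^{\mathrm T})\mathbf v(y)$$

for some vector $\mathbf v(y)$. The active rows give $\mathbf v(y)=\boldsymbol\Sigma_{\mathcal{AA}}^{-1}\boldsymbol\Omega_{\mathcal A}(y)$. Thus $\Omega_k(y)=\mathbf u_k^{\mathrm T}\boldsymbol\Omega_{\mathcal A}(y)$, where $\mathbf u_k=\boldsymbol\Sigma_{\mathcal{AA}}^{-1}\operatorname{cov}(\mathbf x_{\mathcal A},X_k)$.

For $k\in\mathcal I$, the vector $\mathbf u_k$ is a column of $\boldsymbol\Sigma_{\mathcal{AA}}^{-1}\boldsymbol\Sigma_{\mathcal{AI}}$, a matrix of operator norm at most $\rho^{1/2}$. Therefore

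$$\omega_k=E[\{\mathbf u_k^{\mathrm T}\boldsymbol\Omega_{\mathcal A}(Y)\}^2]\le\lambda\|\mathbf u_k\|^2\le\rho\lambda.$$

Since $K\ge1$, it follows that $\delta\ge\min_{k\in\mathcal A}\omega_k-K^2\rho\lambda=\gamma\lambda$. ∎

### Proof of Theorem 2

Enlarge $M$ so that $M\ge e^{t_0}$, and put $c=t_0^2/(4M)$. We use a textbook form of Bernstein's inequality (compare Boucheron, Lugosi, and Massart 2013, chap. 2). If $Z_1,\dots,Z_m$ are independent and $E\exp(t_0|Z_i|)\le M$ for each $i$, then

$$P\Big\{\Big|\frac1m\sum_{i=1}^m(Z_i-EZ_i)\Big|\ge\eta\Big\}\le2e^{-cm\eta^2},\qquad0<\eta\le1.\tag{A.1}$$

Indeed, for $|t|\le t_0$ the exponential series gives $Ee^{tZ_i}\le1+tEZ_i+M(t/t_0)^2\le\exp\{tEZ_i+t^2/(4c)\}$. By Markov's inequality, each tail in (A.1) is at most $\exp[m\{t^2/(4c)-t\eta\}]$ for $0<t\le t_0$. Now take $t=2c\eta\le t_0$.

*Step 1.* Fix $k$ and $0<\eta\le1$, and put $q=2e^{-c(n-1)\eta^2}$. Consider the $n+1$ inequalities

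$$|A_{jk}-\Omega_k(Y_j)|<\eta\quad(j=1,\dots,n),\qquad\Big|\frac1n\sum_{j=1}^n\Omega_k^2(Y_j)-\omega_k\Big|<\eta.\tag{A.2}$$

Each fails with probability at most $q$. For the first $n$, apply (A.1) conditionally on $Y_j$ to the variables $X_{ik}\mathbf 1(Y_i<Y_j)$, $i\ne j$. For the last, apply it to the variables $\Omega_k^2(Y_j)$, which lie in $[0,1]$.

When (A.2) holds, (2.2) gives $|A_{jk}^2-\Omega_k^2(Y_j)|<\eta(\eta+1)\le2\eta$, so $|n^{-1}\sum_jA_{jk}^2-\omega_k|<3\eta$. Then, by (2.3),

$$|\widehat\omega_k-\omega_k|<\frac{n-1}{n-2}\,3\eta+\frac{\omega_k}{n-2}\le6\eta+\frac1n.$$

We have shown that

$$P(|\widehat\omega_k-\omega_k|\ge6\eta+1/n)\le2(n+1)e^{-c(n-1)\eta^2}.\tag{A.3}$$

*Step 2.* It remains to put (A.3) in the stated form. Given $\varepsilon$, fix $\eta\in(0,1/4]$ with $6\eta<\varepsilon$. By (A.3), there is $n_0$, depending only on $\varepsilon$ and $c$, such that $P(|\widehat\omega_k-\omega_k|\ge\varepsilon)\le e^{-cn\eta^2/2}$ for $n\ge n_0$. With $b=\min\{c\eta^2/2,(\log2)/n_0\}$, we get

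$$P(|\widehat\omega_k-\omega_k|\ge\varepsilon)\le2e^{-bn}\qquad\text{for all }n\ge3,$$

since the right side exceeds one when $n<n_0$. Summing over $k$ and setting $s_\varepsilon=2(1-e^{-3b})/\varepsilon$ gives (2.4).

Finally, $\delta>0$ by Theorem 1. If $|\widehat\omega_k-\omega_k|<\delta/2$ for all $k$, then every active predictor outranks every inactive one. Hence (2.5) follows from (2.4) with $\varepsilon=\delta/2$. ∎

### Proof of Corollary 1

Step 2 is unaffected if the constants 6 and 2 in (A.3) are enlarged. It therefore suffices to adapt Step 1 for $0<\eta\le1/4$.

(a) Add to (A.2) the inequalities $n^{-1}\sum_i|X_{ik}|<2$ and $|X_{ik}|<(n-1)\eta$, $i=1,\dots,n$. Each fails with probability at most $q$ by (A.1). For the first, use $E|X_k|\le1$. For the others, take $X_{ik}$ together with $n-2$ zeros. When all of them hold,

$$0\le\widehat\omega_k-U_k=\frac{\sum_{i\ne j}X_{ik}^2\mathbf 1(Y_i<Y_j)}{n(n-1)(n-2)}\le\frac{\max_i|X_{ik}|}{n-2}\cdot\frac1n\sum_i|X_{ik}|<4\eta.$$

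Thus $P(|U_k-\omega_k|\ge10\eta+1/n)\le2(n+1)q$.

(b) Add instead the inequalities $|\bar X_k|<\eta$ and $|n^{-1}\sum_iX_{ik}^2-1|<\eta$. Each fails with probability at most $q$ by (A.1). When they hold, $|\widehat\sigma_k-1|\le|\widehat\sigma_k^2-1|<2\eta\le1/2$. The standardized version $A_{jk}^*$ of $A_{jk}$ then satisfies

$$|A_{jk}^*-\Omega_k(Y_j)|\le\frac{|A_{jk}-\Omega_k(Y_j)|+|\bar X_k|+|\widehat\sigma_k-1|/2}{\widehat\sigma_k}<6\eta.$$

Hence $|(A_{jk}^*)^2-\Omega_k^2(Y_j)|<6\eta(6\eta+1)\le15\eta$. The rest of Step 1 gives $P(|\widehat\omega_k^*-\omega_k|\ge32\eta+1/n)\le(n+3)q$. ∎
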